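# Aggregation of the Adjusted Standard-deviatile for Independent Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variantile is the Bayes risk of the expectile, and the adjusted standard-deviatile is its rescaled square root. At level $1/2$ the variantile is half the variance, so it adds over independent risks. We determine what replaces this identity at every other level $\tau$. First, we find the smallest and the largest loss function whose Bayes risks, summed over independent risks, bound the variantile of the total. Each comes from the asymmetric square loss by replacing one weight with the variantile of the standard normal distribution. This gives both optimal constants in the square-root aggregation formula for the deviatile. For squared deviatiles, the upper constant is asymptotic to $2\log(1/(1-\tau))$. Next, we derive an asymptotically optimal bound for the Expected Shortfall of a sum, assuming only finite variances. Finally, we show that the upper constant is asymptotic to $2/\{(1-\tau)\log(1/(1-\tau))\}$ for nonlinear functions of independent risks, and equals $\tau/(1-\tau)$ for sums of martingale differences.

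## 1 Introduction

A loss function $L$ attaches two quantities to a risk $X$: the minimizer of $t\mapsto E[L(X-t)]$ and the minimum value
$$\mathcal D_L(X)=\inf_{t\in\mathbb R}E[L(X-t)].$$
These are the statistic and the deviation of an expectation quadrangle (Rockafellar and Uryasev, 2013), and $\mathcal D_L$ is also called a *Bayes risk*. For $L_\tau(x)=\tau x_+^2+(1-\tau)x_-^2$, the minimizer is the expectile $e_\tau$ of Newey and Powell (1987), and the Bayes risk is the variantile $var_\tau$ (Wang and Wei, 2020; Frongillo and Kash, 2021). Chen et al. (2024) rescaled the variantile into the *adjusted standard-deviatile*, or *deviatile*,
$$dev_\tau(X)=\sqrt{var_\tau(X)/(1-\tau)},$$
and obtained expansions and estimators for a single heavy-tailed risk.

The deviatile at level $1/2$ is the standard deviation. Much of the usefulness of the standard deviation comes from Bienaymé's identity: its square adds over independent risks. This identity underlies the square-root formulas used to aggregate risk capital. We ask what remains of it for $\tau>1/2$. Throughout,
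$$\lambda=\frac{\tau}{1-\tau},\qquad S_n=X_1+\dots+X_n .$$

Two examples show that the ratio $dev_\tau^2(S_n)/\sum_i dev_\tau^2(X_i)$ can be far from $1$ in either direction. Suppose the $X_i$ are i.i.d., nonnegative and regularly varying with extreme value index $\gamma\in(0,1/2)$. The high quantiles of $S_n$ are then asymptotically $n^\gamma$ times those of $X_1$, so by Theorem 1 of Chen et al. (2024) the ratio tends to $n^{2\gamma-1}$ as $\tau\uparrow1$. If instead the $-X_i$ are i.i.d. Bernoulli($p$), the ratio tends to $1+(n-1)p$. Hence any bound that is free of $n$ must depend on the level. The inequalities $\mathrm{Var}(X)\le dev_\tau^2(X)\le\lambda\mathrm{Var}(X)$ give
$$\lambda^{-1}\sum_{i=1}^n dev_\tau^2(X_i)\le dev_\tau^2(S_n)\le\lambda\sum_{i=1}^n dev_\tau^2(X_i),\tag{1}$$
which says little at high levels.

Our main result identifies the optimal additive bounds. Let $Z$ be standard normal and $c_\tau=var_\tau(Z)$. For a single risk, the variantile is governed by the loss $L_\tau(x)$. For many small risks, the central limit theorem replaces this loss with $c_\tau x^2$. We prove that these two regimes control all others. For independent risks, $var_\tau(S_n)$ lies between the sums of the Bayes risks of the $X_i$ under the losses
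$$\min\{L_\tau(x),\,c_\tau x^2\}\qquad\text{and}\qquad\max\{L_\tau(x),\,c_\tau x^2\},$$
and neither loss can be improved at any point. In particular, the best upper constant in (1) is $dev_\tau^2(Z)\sim2\log\lambda$. At $\tau=0.999$ this is about $8.41$, in place of $999$.

The closest earlier work is the normal domination theorem of Pinelis (2016), which sharpens an exponential bound of Pinelis and Utev (1989). For independent risks that are bounded above, say $X_i\le b_i$, its Theorem 2.4 implies
$$dev_\tau^2(S_n)\le dev_\tau^2(Z)\sum_{i=1}^nE[(b_i-X_i)^2].\tag{2}$$
This does not cover any risk with an unbounded right tail. Our upper bound implies (2), needs only second moments, and comes with an optimal lower bound. Pinelis (2013) allows unbounded summands at the price of a third-moment remainder. Optimal constants for certain even losses are given by Mattner (2003) and Pinelis (2015), while Mu et al. (2024) and Whitmeyer (2026) study exactly additive statistics. We are not aware of earlier sharp aggregation bounds for the variantile.

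Our proof uses the test functions $(x-t)_+^2$ and a reduction to two-point laws, as in Bentkus (2004) and Pinelis (2016). It also uses a normal comparison with an additive remainder, as in Pinelis (2013). The new step is to choose the normal variance and the remainder together, so that they reproduce a Bayes risk of the summand exactly.

Section 2 collects notation and facts about the normal distribution. Section 3 states the optimal bounds and applies them to the Expected Shortfall. Section 4 treats nonlinear aggregation and serial dependence. Section 5 gives numerical values of the constants, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries on Bayes Risks and the Normal Distribution

All risks have finite variance. We write $f\sim g$ when $f/g\to1$, and $I_p$ denotes a Bernoulli($p$) variable.

**Definition 1.** A *loss function* is a convex function $L:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. For $a,b>0$, let
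$$L_{a,b}(x)=ax_+^2+bx_-^2,\qquad V_{a,b}=\mathcal D_{L_{a,b}},\qquad D_a=V_{a,1}.$$

Thus $var_\tau=V_{\tau,1-\tau}$ and $dev_\tau^2=D_\lambda$. The functional $V_{a,b}$ is shift invariant and satisfies $V_{a,b}(-X)=V_{b,a}(X)$, so levels below $1/2$ reduce to levels above $1/2$.

The square root of $V_{a,b}$ is sublinear and bounded by a multiple of the $L^2$-norm, hence Lipschitz on $L^2$. Therefore $V_{a,b}(Y_n)\to V_{a,b}(Y)$ whenever $Y_n\to Y$ in distribution and $E[Y_n^2]\to E[Y^2]$. The same continuity holds for the Expected Shortfall $\mathrm{ES}_\tau(X)=(1-\tau)^{-1}\int_\tau^1q_u(X)\,du$, where $q_u$ is the $u$-quantile.

The minimizer defining $D_a(X)$ is the unique solution of $aE[(X-t)_+]=E[(X-t)_-]$. Put $H_X(t)=E[(X-t)_+^2]$. If $E[X]=0$, then
$$D_a(X)=\mathrm{Var}(X)+\min_{t\in\mathbb R}\{t^2+(a-1)H_X(t)\}.\tag{3}$$
If $X$ takes two values, the larger one with probability $p$, then direct minimization gives
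$$D_a(X)=\frac{a\,\mathrm{Var}(X)}{1-p+ap}.\tag{4}$$

Let $\varphi$ and $\Phi=1-\overline\Phi$ be the density and the distribution function of $Z$. Define
$$m(z)=E[(Z-z)_+]=\varphi(z)-z\overline\Phi(z),\qquad\Lambda(z)=\frac{m(-z)}{m(z)}=1+\frac z{m(z)}.$$
Then $H_Z(z)=\overline\Phi(z)-zm(z)$, and $\Lambda$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

**Lemma 1.** *For $a>0$ and $z=\Lambda^{-1}(a)$,*
$$D_a(Z)=\Phi(z)+a\overline\Phi(z)=\frac{\varphi(z)}{m(z)}.$$
*If $a\ge1$, then $1+z^2\le D_a(Z)\le3+z^2$. As $a\to\infty$, $D_a(Z)\sim2\log a$.*

We write
$$g_\tau=dev_\tau^2(Z),\qquad c_\tau=var_\tau(Z)=(1-\tau)g_\tau .$$
For $\tau\ge1/2$, Lemma 1 gives $1\le g_\tau\le\lambda$, that is, $1-\tau\le c_\tau\le\tau$.

## 3 Aggregation Bounds for the Deviatile

We begin with the replacement for Bienaymé's identity.

**Theorem 1.** *Assume that $1/2\le\tau<1$ and that $X_1,\dots,X_n$ are independent. Then*
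$$\sum_{i=1}^nV_{c_\tau,\,1-\tau}(X_i)\le var_\tau(S_n)\le\sum_{i=1}^nV_{\tau,\,c_\tau}(X_i).$$
*Equivalently, with $\tau_1=g_\tau/(1+g_\tau)$ and $\tau_2=\lambda/(\lambda+g_\tau)$,*
$$\sum_{i=1}^n dev_{\tau_1}^2(X_i)\le dev_\tau^2(S_n)\le g_\tau\sum_{i=1}^n dev_{\tau_2}^2(X_i).\tag{5}$$

At $\tau=1/2$ both inequalities are equalities. In general, $\tau_1$ and $\tau_2$ lie in $[1/2,\tau]$, and their odds multiply to the odds of $\tau$. The deviatile of a portfolio is therefore bracketed by deviatiles of its components at less extreme levels. Since $dev_{\tau_2}^2(X_i)\le E[(b_i-X_i)^2]$ when $X_i\le b_i$, the upper bound contains (2).

The next theorem shows that Theorem 1 implies every other additive bound by a Bayes risk $\mathcal D_L$.

**Theorem 2.** *Assume that $1/2\le\tau<1$, and let $L$ be a loss function.*

*(i) The inequality $var_\tau(S_n)\le\sum_i\mathcal D_L(X_i)$ holds for all $n$ and all independent risks if and only if $L\ge L_{\tau,c_\tau}$ on $\mathbb R$.*

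*(ii) The inequality $var_\tau(S_n)\ge\sum_i\mathcal D_L(X_i)$ holds for all $n$ and all independent risks if and only if $L\le L_{c_\tau,1-\tau}$ on $\mathbb R$.*

*Both conditions remain necessary if only i.i.d. two-point risks are allowed.*

Taking $L$ to be a multiple of $L_\tau$ gives the optimal form of (1).

**Corollary 1.** *Under the conditions of Theorem 1,*
$$\frac{g_\tau}{\lambda}\sum_{i=1}^n dev_\tau^2(X_i)\le dev_\tau^2(S_n)\le g_\tau\sum_{i=1}^n dev_\tau^2(X_i).$$
*For every $\tau$, these are the best constants that do not depend on $n$.*

Normal summands are not extremal here, since for them the squared deviatile is exactly additive. The upper constant is approached by many rare gains, $X_i\overset d=-I_p$, and the lower constant by many rare losses, $X_i\overset d=I_p$.

Differentiating at $\tau=1/2$ gives a bound for the semivariance.

**Corollary 2.** *If $X_1,\dots,X_n$ are independent and centered, then*
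$$E[(S_n)_+^2]\ge\frac12\sum_{i=1}^nE[(X_i)_+^2],$$
*and $1/2$ is the best constant that does not depend on $n$.*

We now turn to risk capital. Let $A_\tau$ be the smallest constant such that
$$\mathrm{ES}_\tau(S_n)\le E[S_n]+A_\tau\Big(\sum_{i=1}^n dev_\tau^2(X_i)\Big)^{1/2}\tag{6}$$
for all $n$ and all independent risks.

**Theorem 3.** *Assume that $1/2\le\tau<1$. Let $y\ge0$ solve $m(-y)=\lambda\varphi(y)$, and put $\overline A_\tau=\{\tau(1+\varphi(y)/m(y))\}^{1/2}$. Then*
$$\mathrm{ES}_\tau(Z)\le A_\tau\le\overline A_\tau\le\sqrt{2\log\lambda+4}.$$
*In particular, $A_\tau\sim\mathrm{ES}_\tau(Z)\sim\sqrt{2\log\lambda}$ as $\tau\uparrow1$.*

**Remark 1.** Since $q_\tau\le\mathrm{ES}_\tau$, the sum $S_n$ exceeds the right side of (6) with probability at most $1-\tau$. This has the form of Hoeffding's inequality, with the squared deviatile as a level-dependent variance proxy. It applies to heavy-tailed risks and is uniform in $n$.

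## 4 Other Forms of Aggregation

The variance also obeys the Efron–Stein inequality for nonlinear functions, and it adds over martingale differences. We show that the logarithmic constant of Corollary 1 extends to neither setting, and we find what replaces it.

### 4.1 Nonlinear functions of independent risks

Let $Y=f(X_1,\dots,X_n)$ be square integrable, with independent $X_i$. Write $dev_{\tau,i}(Y)$ for the deviatile of the conditional law of $Y$ given all $X_j$ with $j\ne i$. Let $K_\tau$ be the smallest constant such that
$$dev_\tau^2(Y)\le K_\tau\sum_{i=1}^nE[dev_{\tau,i}^2(Y)]$$
for all $n$ and all such $Y$. The inequality of Efron and Stein (1981) says that $K_{1/2}=1$.

**Theorem 4.** *Assume that $1/2\le\tau<1$, and let $\delta_\tau\in(0,1)$ solve $(1-\delta)^{2\lambda-1}=\delta$. Then $K_\tau\le\min\{\lambda,1/\delta_\tau\}$, and as $\tau\uparrow1$,*
$$K_\tau\sim\frac1{\delta_\tau}\sim\frac{2\lambda}{\log\lambda}.$$

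The asymptotically extremal functions are compounded returns $\prod_i(1+X_i)$. The upper bound combines the tensorization theorem of Latała and Oleszkiewicz (2000) with an estimate in a single coordinate, a strategy that we take from Boucheron et al. (2005).

### 4.2 Serial dependence

**Theorem 5.** *Assume that $1/2\le\tau<1$. Then (1) holds for all martingale difference sequences, and in this class $\lambda^{-1}$ and $\lambda$ are the best constants that do not depend on $n$.*

Thus the optimal upper constant is asymptotic to $2\log\lambda$ for independent sums, to $2\lambda/\log\lambda$ for functions of independent risks, and to $\lambda$ for martingales.

## 5 Numerical Illustration

Table 1 lists rounded values of the constants.

| $\tau$ | $\lambda$ | $g_\tau$ | $g_\tau/\lambda$ | $\tau_1$ | $\tau_2$ | $\mathrm{ES}_\tau(Z)$ | $\overline A_\tau$ |
|---|---|---|---|---|---|---|---|
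| 0.90 | 9 | 2.56 | 0.284 | 0.719 | 0.779 | 1.75 | 2.12 |
| 0.95 | 19 | 3.29 | 0.173 | 0.767 | 0.852 | 2.06 | 2.43 |
| 0.99 | 99 | 5.21 | 0.053 | 0.839 | 0.950 | 2.67 | 3.00 |
| 0.999 | 999 | 8.41 | 0.008 | 0.894 | 0.992 | 3.37 | 3.65 |

*Table 1: The constants and levels in Theorem 1, Corollary 1 and Theorem 3.*

For example, the 99% deviatile of any portfolio of independent risks is at most about $2.28$ times the root sum of squares of the individual 95% deviatiles. The last two columns show that $\overline A_\tau$ is within 13% of the optimal constant in (6) at level $0.99$, and within 9% at level $0.999$.

## 6 Conclusion

We have determined all additive bounds by Bayes risks $\mathcal D_L$ for the variantile of a sum of independent risks. They give the optimal constants in the square-root formula for the deviatile at every level. The constants for martingales are also exact. For $A_\tau$ and $K_\tau$ we have found explicit bounds and the exact first-order behavior as $\tau\uparrow1$. Their values at a fixed level $\tau>1/2$ remain open, as do the best constants for a fixed number of summands.

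## Appendix

Let $M=m/\overline\Phi$ be the mean excess function of $Z$. It is decreasing, because $M(z)=\int_0^\infty\overline\Phi(z+u)/\overline\Phi(z)\,du$ and $\overline\Phi$ is log-concave. Hence
$$\overline\Phi(z)-zm(z)=H_Z(z)=2\int_z^\infty M(u)\overline\Phi(u)\,du\le2M(z)m(z).$$
Dividing by $m(z)$ gives
$$0\le\frac1{M(z)}-z\le2M(z).\tag{7}$$

*Proof of Lemma 1.* The minimizer for $D_a(Z)$ solves $am(t)=m(-t)$, so it equals $z$, and $(a-1)m(z)=z$. By (3),
$$D_a(Z)=1+z^2+(a-1)\{\overline\Phi(z)-zm(z)\}=1+(a-1)\overline\Phi(z)=1+\frac z{M(z)}=\frac{\varphi(z)}{m(z)}.$$
If $a\ge1$, then $z\ge0$, and (7) gives $z^2\le z/M(z)\le z^2+2zM(z)\le z^2+2$. Finally, $a-1=zD_a(Z)/\varphi(z)$ shows that $\log a\sim z^2/2$ as $a\to\infty$. ∎

The proof of Theorem 1 needs one more inequality for the normal distribution and a reduction to two-point laws.

**Lemma 2.** *Let $j=\overline\Phi^{\,2}\Lambda/\Phi$ and $k=\overline\Phi\varphi/(\Phi m)$. Then $j(z)\le k(z_0)$ whenever $z_0\le z$.*

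*Proof.* By Lemma 1, $k=\overline\Phi+j$. Also $j(z)=\overline\Phi(z)M(-z)/M(z)$. If $z\le0$, it follows that $j(z)\le\overline\Phi(z)\le\overline\Phi(z_0)\le k(z_0)$.

For $z>0$ we use $j(z)\le k(z)$. It then suffices to show that $k$ is nonincreasing on $[0,\infty)$ and that $k\ge k(0)=1$ on $(-\infty,0)$.

We have $\varphi(y)/\overline\Phi(y)=y+M(y)$ and $\varphi(y)/\Phi(y)=-y+M(-y)$. So for $y\ge0$, (7) gives
$$(\log k)'(y)=\frac1{M(y)}-y-M(y)-M(-y)\le M(y)-M(-y)\le0.$$
For $y>0$, the inequality $k(-y)\ge1$ is equivalent to
$$h(y):=\frac{\varphi(y)\{\Phi(y)-\overline\Phi(y)\}}y-\Phi(y)\overline\Phi(y)\ge0.$$
This holds because $h(\infty)=0$ and
$$h'(y)=\frac{\varphi(y)}{y^2}\Big\{2y\varphi(y)-\int_{-y}^y\varphi(u)\,du\Big\}<0.\qquad∎$$

**Lemma 3.** *Let $g>0$, and let $X$ be centered and nondegenerate. There is a centered two-point variable $Y$ such that $H_X\ge H_Y$ on $\mathbb R$ and*
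$$D_g(X)-\mathrm{Var}(X)=D_g(Y)-\mathrm{Var}(Y).$$

*Proof.* Let $t_0$ be the minimizer for $D_g(X)$, and put $U=(X-t_0)_+$ and $W=(X-t_0)_-$. Then $gE[U]=E[W]>0$. By the Cauchy–Schwarz inequality,
$$p:=\frac{(E[U])^2}{E[U^2]}\le\Pr(U>0)<1.$$
Let $Y$ equal $t_0+E[U]/p$ with probability $p$, and $t_0-E[W]/(1-p)$ otherwise. Then $(Y-t_0)_+$ has the same first two moments as $U$, and $(Y-t_0)_-$ has the same mean as $W$. Hence $E[Y]=0$, the minimizer for $D_g(Y)$ is $t_0$, and $H_Y(t_0)=H_X(t_0)$. The stated identity follows from (3).

It remains to compare $H_X$ and $H_Y$. Let $u\ge0$. Since $E[U(U-u)]\le E[U(U-u)_+]$, the Cauchy–Schwarz inequality gives
$$H_X(t_0+u)\ge\frac{(E[U^2]-uE[U])_+^2}{E[U^2]}=p\Big(\frac{E[U]}p-u\Big)_+^2=H_Y(t_0+u).$$
On the other side of $t_0$,
$$H_X(t_0-u)=E[U^2]+2uE[U]+E[(u-W)_+^2],$$
and the analogous formula holds for $Y$. As $\Pr(W=0)\ge p$, the law of $W$ is a mixture of the point mass at $0$, with weight $p$, and a law with mean $E[W]/(1-p)$. Jensen's inequality gives
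$$E[(u-W)_+^2]\ge pu^2+(1-p)\Big(u-\frac{E[W]}{1-p}\Big)_+^2.$$
Thus $H_X(t_0-u)\ge H_Y(t_0-u)$. ∎

The following proposition is the main step.

**Proposition 1.** *Let $a>0$, $a\ne1$, and $g=D_a(Z)$. For every centered $X$ there exist $v\ge0$ and $r\in\mathbb R$ such that*
$$H_X(t)\ge H_{vZ}(t)-r\quad\text{for all }t\in\mathbb R,\tag{8}$$
$$(g-1)v^2-(a-1)r=D_g(X)-\mathrm{Var}(X).\tag{9}$$

*Proof.* Put $z_0=\Lambda^{-1}(a)$ and $\alpha=\overline\Phi(z_0)$. By Lemma 1,
$$g=1-\alpha+\alpha a,\qquad k(z_0)=\frac{\alpha g}{1-\alpha}.$$

*Step 1: reduction.* If $X=0$, take $v=r=0$. Otherwise, by Lemma 3, we may assume that $X$ takes two values, the larger one with probability $p$. Put $x=(1-p)/p$. For $b>0$, let $Y_b$ equal $b$ with probability $p$, and $-b/x$ otherwise. Then $X$ is a positive multiple of $Y_b$.

If $(v,r)$ works for $Y_b$, then $(cv,c^2r)$ works for $cY_b$ when $c>0$. So it is enough to find one $b$ for which $v=1$ works. By (4),
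$$\mathrm{Var}(Y_b)=\frac{b^2}x,\qquad D_g(Y_b)-\mathrm{Var}(Y_b)=\frac{(g-1)b^2}{x+g}.$$
We solve (9) for $r$, using $g-1=\alpha(a-1)$. The task becomes to find $b>0$ with
$$\Delta_b(t):=H_{Y_b}(t)-H_Z(t)\ge\alpha\Big(\frac{b^2}{x+g}-1\Big)\quad\text{for all }t.\tag{10}$$

*Step 2: the infimum of $\Delta_b$.* We have $\Delta_b(-\infty)=b^2/x-1$ and
$$\tfrac12\Delta_b'(t)=m(t)-\max\{-t,\ p(b-t),\ 0\}.$$
Since $m(t)>\max\{-t,0\}$, the derivative is negative exactly when $\beta(t):=t+m(t)/p<b$. The function $\beta$ is strictly convex and tends to $\infty$ at both ends of the line. Let $t_*$ be its minimizer.

If $b\le\beta(t_*)$, then $\Delta_b$ is nondecreasing and its infimum is $b^2/x-1$.

If $b>\beta(t_*)$, let $z=z(b)>t_*$ solve $\beta(z)=b$. Then $\Delta_b$ decreases only on a bounded interval with right endpoint $z$, so
$$\inf\Delta_b=\min\{b^2/x-1,\ \Delta_b(z)\}.$$
The equation $p(b-z)=m(z)$ implies $-b/x<z<b$ and $b=m(z)\{x+\Lambda(z)\}$. Therefore
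$$\Delta_b(z)=(b-z)m(z)-\overline\Phi(z)+zm(z)=\frac{b^2}{x+\Lambda(z)}-\overline\Phi(z).\tag{11}$$

*Step 3: the choice of $b$.* The limit $b^2/x-1$ is at least the right side of (10) if and only if $b\ge b_0$, with equality at $b=b_0$. Here
$$b_0=\sqrt{sx},\qquad s=\frac{(1-\alpha)(x+g)}{(1-\alpha)x+g}.$$
We distinguish three cases.

(a) Suppose $b_0\le\beta(t_*)$. Then $b=b_0$ satisfies (10).

(b) Suppose $b_0>\beta(t_*)$ and $z(b_0)\le z_0$. Take $b=\beta(z_0)$. As $\beta$ increases on $[t_*,\infty)$, we have $b\ge b_0$ and $z(b)=z_0$. By (11), it remains to check that $1/(x+a)\ge\alpha/(x+g)$. This holds because $\alpha<1$ and $g>\alpha a$.

(c) Suppose $b_0>\beta(t_*)$ and $z=z(b_0)>z_0$. Take $b=b_0$, so that the right side of (10) is $s-1$. By (11), the required inequality $\Delta_b(z)\ge s-1$ is equivalent to
$$1-s\ge\overline\Phi(z)-\frac{x\Phi(z)}{\Lambda(z)}.\tag{12}$$
Since $\alpha>\overline\Phi(z)$,
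$$1-s=\Big(\frac1\alpha+\frac x{k(z_0)}\Big)^{-1}\ge\frac{\overline\Phi(z)}{1+x\overline\Phi(z)/k(z_0)}\ge\overline\Phi(z)-\frac{x\overline\Phi(z)^2}{k(z_0)}.$$
Lemma 2 gives $\overline\Phi(z)^2/k(z_0)\le\Phi(z)/\Lambda(z)$, and (12) follows. ∎

*Proof of Theorem 1.* The case $\tau=1/2$ is Bienaymé's identity, so let $\lambda>1$. We may center the $X_i$.

Fix $a>0$ with $a\ne1$, put $g=D_a(Z)$, and take $(v_i,r_i)$ from Proposition 1 for $X_i$. If $W$ is independent of $X_i$ and $Z$, then conditioning on $W$ in (8) gives $H_{X_i+W}\ge H_{v_iZ+W}-r_i$. Replacing the summands one at a time by independent normal variables, we obtain
$$H_{S_n}\ge H_{vZ}-r,\qquad v^2=\sum_iv_i^2,\quad r=\sum_ir_i.$$
If $a>1$, then (3) and (9) yield
$$\begin{aligned}D_a(S_n)-\mathrm{Var}(S_n)&\ge\min_t\{t^2+(a-1)H_{vZ}(t)\}-(a-1)r\\&=(g-1)v^2-(a-1)r\\&=\sum_i\{D_g(X_i)-\mathrm{Var}(X_i)\}.\end{aligned}$$
If $a<1$, the inequality is reversed. The variances cancel, and so
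$$D_a(S_n)\ge\sum_iD_g(X_i)\ \text{ if }a>1,\qquad D_a(S_n)\le\sum_iD_g(X_i)\ \text{ if }a<1.\tag{13}$$

The choice $a=\lambda$ gives the lower bound in (5). For the upper bound, apply (13) to the $-X_i$ with $a=1/\lambda$. By symmetry, $D_{1/\lambda}(Z)=g_\tau/\lambda$. Hence
$$D_\lambda(S_n)=\lambda D_{1/\lambda}(-S_n)\le\lambda\sum_iD_{g_\tau/\lambda}(-X_i)=\sum_iV_{\lambda,g_\tau}(X_i)=g_\tau\sum_iD_{\lambda/g_\tau}(X_i).$$
This proves (5). Multiplying by $1-\tau$ gives the statement for the variantile. ∎

*Proof of Theorem 2.* Sufficiency follows from Theorem 1, because $\mathcal D_L$ is monotone in $L$.

For necessity, fix $x\ne0$. We first show that every loss function satisfies
$$\lim_{p\downarrow0}\mathcal D_L(xI_p)/p=L(x).\tag{14}$$
Taking $t=0$ gives $\mathcal D_L(xI_p)\le pL(x)$. A minimizer $t_p$ therefore satisfies $(1-p)L(-t_p)\le pL(x)$, so $t_p\to0$. Since $\mathcal D_L(xI_p)\ge pL(x-t_p)$, (14) follows.

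Let the $X_i$ be independent copies of $xI_p$, and suppose that the inequality in (i) holds. With $n=1$, (14) gives $L(x)\ge L_\tau(x)$. As $n\to\infty$, the central limit theorem gives $var_\tau(S_n)/n\to c_\tau x^2p(1-p)$. Hence $\mathcal D_L(xI_p)\ge c_\tau x^2p(1-p)$, and (14) gives $L(x)\ge c_\tau x^2$. Thus
$$L(x)\ge\max\{L_\tau(x),c_\tau x^2\}=L_{\tau,c_\tau}(x).$$
In (ii), the same argument gives $L(x)\le\min\{L_\tau(x),c_\tau x^2\}=L_{c_\tau,1-\tau}(x)$. ∎

*Proof of Corollary 1.* We have $CL_\tau\ge L_{\tau,c_\tau}$ exactly when $C\ge c_\tau/(1-\tau)=g_\tau$. Likewise, $CL_\tau\le L_{c_\tau,1-\tau}$ exactly when $C\le c_\tau/\tau=g_\tau/\lambda$. Now apply Theorem 2. ∎

*Proof of Corollary 2.* For centered $X$, the function $H_X$ is continuous and nonnegative. So (3) gives
$$\frac{D_a(X)-\mathrm{Var}(X)}{a-1}=\min_t\Big\{\frac{t^2}{a-1}+H_X(t)\Big\}\to H_X(0)\quad\text{as }a\downarrow1.$$
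Subtract the variances in the first inequality of (13), divide by $a-1$, and let $a\downarrow1$. Since $(g-1)/(a-1)=\overline\Phi(\Lambda^{-1}(a))\to1/2$, the bound follows. For independent copies of $I_p-p$, the ratio $E[(S_n)_+^2]/\sum_iE[(X_i)_+^2]$ tends to $1/\{2(1-p)\}$ as $n\to\infty$. Letting $p\downarrow0$ proves optimality. ∎

*Proof of Theorem 3.* On $[0,\infty)$, the function $m(-y)/\varphi(y)$ increases continuously from $1$ and is at least $e^{y^2/2}$. So $y$ exists and $y^2\le2\log\lambda$. Put $a=\Lambda(y)\ge1$ and $g=D_a(Z)=\varphi(y)/m(y)$. Then $a/g=\lambda$, and Theorem 1 at the level with odds $a$ gives
$$D_a(S_n)\le g\sum_iD_\lambda(X_i).$$
For any $t$, two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathrm{ES}_\tau(S_n)-E[S_n]&=\lambda\int_\tau^1(q_u(S_n)-t)\,du-\int_0^\tau(q_u(S_n)-t)\,du\\&\le\lambda\sqrt{1-\tau}\,\|(S_n-t)_+\|_2+\sqrt\tau\,\|(S_n-t)_-\|_2\\&\le\Big(\frac{\lambda^2(1-\tau)}a+\tau\Big)^{1/2}\big(E[L_{a,1}(S_n-t)]\big)^{1/2}.\end{aligned}$$
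Here $\lambda^2(1-\tau)/a=\tau/g$. Minimizing over $t$ shows that $A_\tau^2\le\tau(1+g)=\overline A_\tau^{\,2}$. By Lemma 1, this is at most $y^2+4\le2\log\lambda+4$.

For the lower bound, let the $X_i$ be independent copies of $-I_p$, so that $dev_\tau^2(X_i)\le p$. Letting $n\to\infty$ in (6) gives $\sqrt{1-p}\,\mathrm{ES}_\tau(Z)\le A_\tau$, and we let $p\downarrow0$. The asymptotic statement follows from $\mathrm{ES}_\tau(Z)\ge q_\tau(Z)\sim\sqrt{2\log\lambda}$. ∎

For the last two theorems, let $E_i$ denote integration over $X_i$ alone, and put $\mathcal E(Y)=\sum_iE[dev_{\tau,i}^2(Y)]$. We use the following result of Latała and Oleszkiewicz (2000); see also Theorem 14.1 of Boucheron et al. (2013). If $1\le\nu<2$ and $U\ge0$ is a square integrable function of independent $X_1,\dots,X_n$, then
$$E[U^2]-(E[U^\nu])^{2/\nu}\le\sum_{i=1}^nE\big[E_i[U^2]-(E_i[U^\nu])^{2/\nu}\big].\tag{15}$$
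We also use the Efron–Stein inequality, which for $\lambda\ge1$ implies $\mathrm{Var}(Y)\le\mathcal E(Y)$.

**Lemma 4.** *Let $\lambda\ge1$ and $\nu=2-1/\lambda$. For $U$ as in (15),*
$$E[U^2]-(E[U^\nu])^{2/\nu}\le\mathcal E(U)/\lambda.$$

*Proof.* Fix $t>0$. Bounding the convex function $w\mapsto w^{2/\nu}$ below by its tangent at $t^\nu$ gives $E_i[U^2]-(E_i[U^\nu])^{2/\nu}\le E_i[\chi(U)]$, where
$$\chi(u)=u^2-t^2-\frac2\nu\,t^{2-\nu}(u^\nu-t^\nu).$$
We have $\chi(t)=\chi'(t)=0$ and $\chi''(u)=2-2(\nu-1)(t/u)^{2-\nu}$. Thus $\chi''\le2$ on $[t,\infty)$ and $\chi''\le2/\lambda$ on $(0,t]$. It follows that $\chi(u)\le L_{\lambda,1}(u-t)/\lambda$ for $u\ge0$. Since $U\ge0$, the infimum of $E_i[L_{\lambda,1}(U-t)]$ over $t>0$ is $dev_{\tau,i}^2(U)$. Now apply (15). ∎

**Lemma 5.** *Let $\lambda\ge1$, $\theta>0$ and $G_\theta=e^{\theta Z-\theta^2/2}$. Then*
$$D_\lambda(G_\theta)\ge\lambda e^{\theta^2}E\big[(1-2\sqrt\lambda\,e^{-\theta^2-\theta Z})_+^2\big].$$

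*Proof.* The minimizer $t$ satisfies $(t-1)^2\le E[(G_\theta-t)^2]\le D_\lambda(G_\theta)\le\lambda e^{\theta^2}$. Hence $t\le T:=2\sqrt\lambda\,e^{\theta^2/2}$, and
$$D_\lambda(G_\theta)\ge\lambda E[G_\theta^2(1-T/G_\theta)_+^2].$$
Under the probability measure with density $e^{-\theta^2}G_\theta^2$, the variable $Z-2\theta$ is standard normal. This change of measure gives the claim. ∎

*Proof of Theorem 4.* The bound $K_\tau\le\lambda$ follows from $D_\lambda(Y)\le\lambda\mathrm{Var}(Y)\le\lambda\mathcal E(Y)$.

Write $\delta=\delta_\tau$, and choose $s$ with $\Pr(Y>s)\le\delta\le\Pr(Y\ge s)$. Put $U=(Y-s)_+$ and $W=(Y-s)_-$. For any $t$,
$$Y-t=\{U-(t-s)_+\}+\{-W+(t-s)_-\},$$
and the two terms never have opposite signs. Since $L_{\lambda,1}(y+y')\ge L_{\lambda,1}(y)+L_{\lambda,1}(y')$ when $yy'\ge0$, applying $E_i$ and minimizing over $t$ gives
$$\mathcal E(U)+\mathcal E(-W)\le\mathcal E(Y).\tag{16}$$

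With $\nu=2-1/\lambda$, Hölder's inequality gives
$$(E[U^\nu])^{2/\nu}\le\delta^{1/(2\lambda-1)}E[U^2]=(1-\delta)E[U^2].$$
So Lemma 4 yields $\delta\lambda E[U^2]\le\mathcal E(U)$. Next, $\Pr(W>0)\le1-\delta$ gives $(E[W])^2\le(1-\delta)E[W^2]$, and so $\delta E[W^2]\le\mathrm{Var}(W)\le\mathcal E(-W)$. By (16),
$$D_\lambda(Y)\le\lambda E[U^2]+E[W^2]\le\mathcal E(Y)/\delta.$$
Thus $K_\tau\le1/\delta$. As $\lambda\to\infty$, the defining equation gives $\delta\to0$ and $2\lambda\delta\sim\log(1/\delta)$. Taking logarithms gives $\log(1/\delta)\sim\log\lambda$, and hence $1/\delta\sim2\lambda/\log\lambda$.

For the lower bound, let $\xi_1,\dots,\xi_n$ be independent copies of $(p-I_p)/\sqrt{p(1-p)}$, and put
$$\eta=E[L_{\lambda,1}(\xi_1)]=1+(\lambda-1)p.$$
Fix $\theta>0$. For $n$ so large that all factors are positive, define
$$P_i=\prod_{l=1}^i\Big(1+\frac{\theta\xi_l}{\sqrt n}\Big),\qquad0\le i\le n.\tag{17}$$
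As $n\to\infty$, $P_n\to G_\theta$ in distribution and $E[P_n^2]=(1+\theta^2/n)^n\to E[G_\theta^2]$. Moreover,
$$\mathcal E(P_n)=\theta^2D_\lambda(\xi_1)(1+\theta^2/n)^{n-1}\le\eta\theta^2e^{\theta^2}.$$
Letting $n\to\infty$ and then $p\downarrow0$ gives $K_\tau\ge D_\lambda(G_\theta)/(\theta^2e^{\theta^2})$.

Take $\theta^2=(1/2+\varepsilon)\log\lambda$ with $\varepsilon>0$. By dominated convergence, the expectation in Lemma 5 tends to $1$ as $\lambda\to\infty$. Therefore
$$\liminf_{\tau\uparrow1}\frac{K_\tau\log\lambda}{\lambda}\ge\frac1{1/2+\varepsilon}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

*Proof of Theorem 5.* Martingale differences are uncorrelated, so (1) follows from $\mathrm{Var}\le D_\lambda\le\lambda\mathrm{Var}$.

For optimality, take $X_i=P_i-P_{i-1}=\theta P_{i-1}\xi_i/\sqrt n$, with $P_i$ as in (17). Then $S_n=P_n-1$ and $\sum_iE[X_i^2]\to e^{\theta^2}-1$. Since $P_{i-1}$ is positive and independent of $\xi_i$,
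$$D_\lambda(X_i)\le E[L_{\lambda,1}(X_i)]=\eta E[X_i^2].$$
Letting $n\to\infty$ and then $p\downarrow0$, we see that any upper constant is at least $D_\lambda(G_\theta)/e^{\theta^2}$. Letting $\theta\to\infty$ in Lemma 5 shows that it is at least $\lambda$.

For the lower constant, use the sequence $-X_i$. Conditioning on $P_{i-1}$ and applying (4) gives
$$D_\lambda(-X_i)\ge D_\lambda(-\xi_1)E[X_i^2]=(\lambda/\eta)E[X_i^2].$$
On the other hand, $D_\lambda(-S_n)=D_\lambda(-P_n)\le E[P_n^2]\le e^{\theta^2}$. Letting $n\to\infty$ and then $p\downarrow0$, we see that any lower constant is at most $e^{\theta^2}/\{\lambda(e^{\theta^2}-1)\}$. This tends to $1/\lambda$ as $\theta\to\infty$. ∎
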